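# Strong solutions and deep quench approximation of Cahn–Hilliard systems with fractional operators and general potentials beyond the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the paper *"Deep quench approximation and optimal control of general Cahn–Hilliard systems with fractional operators and double obstacle potentials"* by P. Colli, G. Gilardi and J. Sprekels, the equation for the chemical potential contains a fractional power $B^{2\sigma}$ and the subdifferential of a convex function $f_1$. In general, it is understood only as a variational inequality. We determine when it holds pointwise if $B$ is the Neumann Laplacian in a smooth bounded three-dimensional domain and $\sigma>1/2$, so that no maximum principle is available.

For $2\le q<\infty$ and $4\sigma<2+1/q$, we show that $B^{2\sigma}+\partial f_1$ has maximal $L^q$ regularity, with one constant for all convex potentials. For $4\sigma\ge 2+1/q$, this regularity fails both for the double obstacle potential and for the logarithmic potential at every fixed temperature.

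Consequently, for $1/2<\sigma<5/8$ every variational solution satisfies the equation for the chemical potential pointwise, with all terms in $L^2$. Under the assumptions on the data made in the quoted paper, the logarithmic terms of the deep quench approximation then converge weakly in $L^2$, along subsequences, to a multiplier of the double obstacle problem. For $\sigma\ge5/8$, there are stationary solutions with square integrable controls that are not strong.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain with boundary $\Gamma$. We fix $T>0$, put $Q:=\Omega\times(0,T)$ and $H:=L^2(\Omega)$, and write $(\cdot,\cdot)$ for the inner product of $H$. This paper is concerned with the system

$$\partial_t y+A^{2r}\mu=0\quad\text{in }Q,\tag{1.1}$$
$$\tau\partial_t y+B^{2\sigma}y+\xi+f_2'(y)=\mu+u,\qquad \xi\in\partial f_1(y)\quad\text{in }Q,\tag{1.2}$$
$$y(0)=y_0\quad\text{in }\Omega,\tag{1.3}$$

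for an order parameter $y$, a chemical potential $\mu$, and a control $u$. Powers are meant in the spectral sense, and we set $V_A^r:=D(A^r)$, $V_A^{-r}:=(V_A^r)^*$, $V_B^\sigma:=D(B^\sigma)$. Our standing assumptions are these:

**(A1)** $A$ is an unbounded, selfadjoint, monotone operator in $H$ with compact resolvent, whose kernel is trivial or consists of the constants. Moreover, $r>0$ and $\tau\ge0$.

**(A2)** $B=-\Delta$ with zero Neumann boundary condition, and $\sigma>1/2$.

**(A3)** $f_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous with $f_1(0)=0$, and $f_2\in C^1(\mathbb R)$ has a Lipschitz continuous derivative.

The main singular examples are the double obstacle case $f_1=I_{[-1,1]}$ and the logarithmic case $f_1=\alpha h$, where $\alpha>0$ and

$$h(v)=(1+v)\ln(1+v)+(1-v)\ln(1-v)\ \text{ for }|v|\le1,\qquad h(v)=+\infty\ \text{ otherwise}.$$

The passage $\alpha\searrow0$ from the second example to the first is the deep quench limit.

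Colli, Gilardi and Sprekels [8, 9] work with *variational solutions*. These are pairs $(\mu,y)$ with

$$y\in H^1(0,T;V_A^{-r})\cap L^\infty(0,T;V_B^\sigma),\quad \tau\partial_ty\in L^2(Q),\quad \mu\in L^2(0,T;V_A^r),\quad f_1(y)\in L^1(Q),$$

which satisfy (1.1) in $V_A^{-r}$ and (1.3). Instead of (1.2), one requires at almost every time that

$$(B^\sigma y,B^\sigma(y-v))+\int_\Omega f_1(y)\le (g,y-v)+\int_\Omega f_1(v)\quad\text{for all }v\in V_B^\sigma,\tag{1.4}$$

where $g=\mu+u-f_2'(y)-\tau\partial_ty$. We call such a solution *strong* if $y\in L^2(0,T;V_B^{2\sigma})$ and (1.2) holds almost everywhere with some $\xi\in L^2(Q)$.

The inequality (1.4) controls the sum $B^{2\sigma}y+\xi$, but not its summands. The usual way to separate them is the sign condition $(B^{2\sigma}v,\beta(v))\ge0$ for nondecreasing $\beta$, which goes back to [4, 5] and holds for $\sigma\le1/2$. The question of strong solutions is raised explicitly by Colli and Gilardi for a related system, and answered under this condition in [7, Prop. 2.4]. The condition breaks down as soon as $\sigma$ exceeds $1/2$ (Remark 5.2). In [9], the logarithmic problem is solved pointwise for $\sigma=1/2$, by means of a separation property.

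We show that the true threshold lies further out, and that below it the shape of the potential plays no role. If $2\le q<\infty$ and $4\sigma<2+1/q$, then every solution of (1.4) with $g\in L^q(\Omega)$ satisfies

$$\|B^{2\sigma}y\|_{L^q(\Omega)}+\|\xi\|_{L^q(\Omega)}\le C_*\|g\|_{L^q(\Omega)},\tag{1.5}$$

where **$C_*$ does not depend on $f_1$** (Theorem 5.1). The range of $\sigma$ is optimal, even for a single logarithmic potential (Theorem 5.3). For $q=2$, the threshold for (1.1)–(1.3) is therefore $\sigma=5/8$ (Theorem 6.1). Since $C_*$ is universal, the estimate survives the deep quench limit (Theorem 6.2).

We comment briefly on related work. The closest published regularity results known to us for orders above two concern one-sided obstacles. Frehse [13] obtained $H^3_{\rm loc}$ regularity for the biharmonic operator. Danielli, Haj Ali and Petrosyan [11] obtained $C^{1,1}_{\rm loc}$ and $H^{1+s}$ regularity for $(-\Delta)^s$, $1<s<2$, with regular obstacles. As $1+s<2s$, these results do not make the multiplier a function. The recent study [2] of doubly fractional Cahn–Hilliard equations with singular potentials treats operators of order below two. For $q=2$, our threshold says that $\nabla y$ has less than $3/2$ derivatives. This is the range in which taking absolute values preserves Sobolev regularity, by Bourdaud and Meyer [3].

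The idea behind (1.5) is the following. On a cube where $y$ is close to a nonconstant affine function, monotonicity alone bounds $\xi$ by its mean values over two nearby cubes. We prove that the other cubes are, in a weighted sense, almost as rare as the cubes that meet a surface. In a layer of thickness $\theta$, the multiplier can have the size $\theta^{2-4\sigma}$, which leads to the condition $(4\sigma-2)q<1$. Two general devices are borrowed: blow-up proofs of Hölder estimates [17, 18], and comparison with homogeneous problems on dyadic cubes [6].

Section 2 provides tools for fractional powers. Section 3 contains local estimates that are uniform in the nonlinearity, and Section 4 turns them into a local version of (1.5). Section 5 treats the stationary problem in $\Omega$, and Section 6 the evolutionary system.

We write $\|\cdot\|_q$ for $L^q$ norms, $H^{t,q}$ for Bessel potential spaces, and $D_\rho(x)$ for balls in $\mathbb R^3$, with $D_\rho:=D_\rho(0)$. In Sections 3 and 4 and in Theorem 5.1, constants never depend on the nonlinearity.

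## 2 Fractional powers and an auxiliary inequality

From now on,

$$s:=2\sigma,\qquad a:=s-1>0,\qquad L:=(-\Delta)^s\ \text{ in }\mathbb R^3.$$

The Fourier multiplier $|\omega|^t$ on $\mathbb R$ is denoted by $|\partial|^t$. We use the following standard facts.

**(F1)** If $w\in L^2(\mathbb R^3)+L^\infty(\mathbb R^3)$ vanishes near $x$, then $Lw(x)=c_s\int w(x')|x-x'|^{-3-2s}dx'$. For smooth $\chi$ supported in a fixed ball, the commutator $[L,\chi]$ maps $H^t$ into $H^{t+1-2s}$, with a norm controlled by finitely many derivatives of $\chi$.

**(F2)** Let $1<q<\infty$ and $a<1/2$. In $L^q(\Omega)$, the domain of $B^t$ is $H^{2t,q}(\Omega)$ for $0\le t\le1/2$. On the domain of $B^s$, the graph norm is equivalent to the norm of $H^{2s,q}(\Omega)$ (see [16]). Moreover, for $0\le\gamma<1/2$,

$$\Big\|\Big(\int_0^\infty t^{2\gamma}|\nabla(B+t)^{-1}z|^2dt\Big)^{1/2}\Big\|_q\le C\|B^\gamma z\|_q.\tag{2.1}$$

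This combines $\|\nabla z\|_q\le C\|B^{1/2}z\|_q$ with the square function estimate of [10, 19] for the function $\lambda^{1/2-\gamma}/(1+\lambda)$. The same statements hold in $\mathbb R^3$ and, by even reflection, for the Neumann Laplacian in a half-space.

**(F3)** If $w\in H^s(\mathbb R^3)$ has compact support in $\Omega$, then $w\in V_B^\sigma$ and $B^sw-Lw\in L^\infty(\Omega)$. To see this, write $|\lambda|^{2s}=m_1(\lambda)+m_2(\lambda)$ with even functions, where $\hat m_1$ is supported close to $0$ and $m_2$ decreases rapidly. Finite speed of propagation for the wave equation gives $m_1(\sqrt B)w=m_1(\sqrt{-\Delta})w$, and the operators defined by $m_2$ are smoothing.

The next lemma replaces the Stroock–Varopoulos inequality. It is related to the integral inequalities of Bernis [1] for fourth-order operators, and the convexity step in its proof is the classical one from the Hardy–Knopp inequality. Some restriction on $p$ is unavoidable, see [15].

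**Lemma 2.1.** *Let $0<a<1/2$ and $1+2a<p<2$. Then there is $c>0$ such that all $z\in C_c^\infty(\mathbb R^3)$ satisfy*

$$\int Lz\;|z|^{p-2}z\ \ge\ c\int_{\{z\ne0\}}|z|^{p-2s}|\nabla z|^{2s}.\tag{2.2}$$

*Proof.* We have $|\omega|^{2s}=c\int_{S^2}|\omega\cdot e|^{2s}de$. Applying this to the symbol of $L$ and to $\nabla z$, and using Fubini's theorem, we reduce (2.2) to its analogue for $z\in C_c^\infty(\mathbb R)$.

For $\varepsilon>0$, put

$$k(t):=(|t|+\varepsilon)^{-1-2a},\qquad \tilde k(t):=\int_{|t|}^\infty k(\lambda)\,\frac{d\lambda}\lambda,$$

so that $\int\tilde k=\int k$. We claim that every regular value $\eta$ of $z$ satisfies

$$\sum_{z(x)=\eta}\operatorname{sign}z'(x)\,(k*z')(x)\le\int_{\{z'\neq0\}}\tilde k\Big(\frac{z-\eta}{z'}\Big)|z'|.\tag{2.3}$$

Write $k*z'=k'*(z-\eta)$. The signs in the finite sum alternate, and $|k'|$ decreases with the distance from the origin. Hence the left-hand side is at most

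$$\sum_J\sum_{e\in\partial J}\int_J|z(x)-\eta|\,|k'(x-e)|\,dx,$$

where $J$ runs through the components of $\{z\ne\eta\}$ and $e$ through their finite endpoints.

Let $|z-\eta|$ attain its maximum $\lambda_J$ over $J$ at $x_J$. Let $X(\lambda)$ be the distance from $e$ to the nearest point of $J$ at which $|z-\eta|=\lambda$. This function increases, so $X(\lambda)\ge\int_0^\lambda X'$. Since $k$ is convex and decreasing on $(0,\infty)$, the layer cake formula and Jensen's inequality give

$$\begin{aligned}\int_J|z-\eta|\,|k'(x-e)|\,dx&\le\int_0^{\lambda_J}k(X(\lambda))\,d\lambda\le\int_0^{\lambda_J}\frac1\lambda\int_0^\lambda k(\lambda X'(\zeta))\,d\zeta\,d\lambda\\&\le\int_0^{\lambda_J}\tilde k(\zeta X'(\zeta))\,d\zeta.\end{aligned}$$

By Sard's theorem, for almost every $\zeta$ we have $X'(\zeta)=1/|z'|$ at the point defining $X(\zeta)$. That point lies between $e$ and $x_J$. By the area formula, the last integral is therefore bounded by the part of the right-hand side of (2.3) that comes from the interval between $e$ and $x_J$. These intervals do not overlap, and (2.3) follows.

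Now multiply (2.3) by $m(\eta)$, where $m\ge0$ is bounded and Lipschitz continuous, and integrate in $\eta$. Using the area formula and $\int\tilde k=\int k$, we find that

$$\int m(z)z'\int\big(z'(x)-z'(x+t)\big)k(t)\,dt\,dx\ge\int|z'|^2\int\big(m(z)-m(z+tz')\big)\tilde k(t)\,dt\,dx.$$

As $\varepsilon\searrow0$, the kernel $\tilde k$ increases to $|t|^{-1-2a}/(1+2a)$. Since $2a<1$, dominated convergence and an integration by parts yield

$$\int|\partial|^{2s}z\,\Big(\int_0^zm\Big)dx\ge\frac1{1+2a}\int\big(|\partial|^{2a}m\big)(z)\,|z'|^{2s}dx.$$

We choose for $m$ a mollification of $|t|^{p-2}$. Because $2a<p-1<1$, the Riesz composition formula [14] gives $|\partial|^{2a}|t|^{p-2}=c|t|^{p-2s}$ with $c>0$. Removing the mollification by Fatou's lemma completes the proof. ∎

## 3 Local estimates that are uniform in the nonlinearity

In this section, $0<a<1/2$ and $0<\rho<R$. Let $\mathcal M$ be the set of smooth, nondecreasing, Lipschitz continuous functions on $\mathbb R$. We consider functions $w\in L^2(\mathbb R^3)+L^\infty(\mathbb R^3)$ that belong to $H^{2s}_{\rm loc}(D_R)$ and satisfy

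$$Lw+\beta(w)=g\quad\text{in }D_R,\qquad\beta\in\mathcal M.\tag{3.1}$$

This class of equations is invariant under translations and dilations of $x$ and under affine changes of $w$. Also, constants can be moved from $g$ into $\beta$. We put

$$\|w\|_*:=\|w\|_{L^2(D_R)}+\int_{\mathbb R^3}\frac{|w|\,dx}{(1+|x|)^{4+2s}},$$
$$[g]:=\inf_{c\in\mathbb R}\ \sup\Big\{\int(g-c)\phi:\ \phi\in C_c^\infty(D_R),\ \|\phi\|_{H^a}\le1\Big\}.$$

Let $\rho<R'<R$, and let $\chi\in C_c^\infty(D_R)$ equal one near $\overline{D_{R'}}$. By (F1), replacing $w$ by $\chi w$ changes $g$ in $D_{R'}$ by a smooth function whose gradient is bounded by $C\|w\|_*$. We refer to this as *cutting off* $w$.

**Lemma 3.1.** *Every solution to (3.1) satisfies $\|w\|_{H^{1+s}(D_\rho)}\le C(\|w\|_*+[g])$.*

*Proof.* We normalize $\|w\|_*+[g]\le1$ and cut off $w$. Then $w\in H^{2s}(\mathbb R^3)$, $\|w\|_2\le C$, and $|\langle\partial_ig,\phi\rangle|\le C\|\phi\|_{H^s}$ for $\phi$ supported in $D_{R'}$.

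Choose $\chi_k\in C_c^\infty(D_{R'})$, $k\ge0$, equal to one on $D_\rho$, with $|D^j\chi_k|\le C_j2^{jk}$ and with $\chi_{k+1}=1$ in a $c2^{-k}$-neighborhood of $\operatorname{supp}\chi_k$. We differentiate (3.1) with respect to $x_i$ and test by $\chi_k^2\partial_iw$. The term containing $\beta'$ is nonnegative, so

$$\|\chi_k\partial_iw\|_{H^s}\le C^{k+1}+C\|[L,\chi_k]\partial_iw\|_{H^{-s}}\le C^{k+1}\big(1+\|\chi_{k+1}w\|_{H^s}\big).$$

In the last step, we split $w=\chi_{k+1}w+(1-\chi_{k+1})w$ and used (F1).

Put $Y_k:=1+\|\chi_kw\|_{H^{1+s}}$ and $\vartheta:=s/(1+s)$. Interpolation gives $Y_k\le C^{k+1}Y_{k+1}^\vartheta$. For fixed $w$, the numbers $Y_k$ grow at most exponentially. Iteration therefore yields $Y_0\le C^{\sum_k(k+1)\vartheta^k}$. ∎

If $g$ is constant, then $w$ is smooth in $D_R$ by interior elliptic regularity. We need two bounds for this case.

**Lemma 3.2.** *If $g$ is constant and $0<\delta<1$, then $\|w\|_{C^{1,\delta}(D_\rho)}\le C\|w\|_*$.*

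*Proof.* **Step 1: Blow-up.** We normalize $\|w\|_*\le1$ and cut off $w$. By Lemma 3.1, we then have $|w|\le C$ in $\mathbb R^3$ and $|\nabla g|\le C$ in $D_{R'}$. It suffices to bound the finite number

$$M:=\sup\big\{d^{1+\delta}[\nabla w]_{C^\delta(D_d(x))}:\ D_{2d}(x)\subset D_{R'}\big\}.$$

Suppose that $M_j\to\infty$ for a sequence of such solutions $w_j$. Then there are $d_j>0$ and distinct points $x_j,x_j'\in D_{R'}$, at distance at least $d_j$ from $\partial D_{R'}$, with

$$d_j^{1+\delta}|\nabla w_j(x_j)-\nabla w_j(x_j')|\ge\tfrac12M_j\varepsilon_j^\delta,\qquad\varepsilon_j:=|x_j-x_j'|.$$

Interpolation gives $d_j|\nabla w_j|\le CM_j^{1/(1+\delta)}$ at both points. Hence $R_j:=d_j/(2\varepsilon_j)\to\infty$. Define

$$v_j(x):=M_j^{-1}(2R_j)^{1+\delta}\big(w_j(x_j+\varepsilon_jx)-w_j(x_j)\big),\qquad\tilde v_j(x):=v_j(x)-\nabla v_j(0)\cdot x.$$

We have $[\nabla v_j]_{C^\delta(D_{R_j})}\le4$, $|\nabla v_j(0)|\le CR_j^\delta$, and $|v_j|\le CR_j^{1+\delta}$. Therefore $|\tilde v_j(x)|\le C|x|^{1+\delta}$ in all of $\mathbb R^3$.

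Along a subsequence, $\tilde v_j\to\tilde v$ in $C^1_{\rm loc}$, where $[\nabla\tilde v]_{C^\delta(\mathbb R^3)}\le4$. By the choice of $x_j$ and $x_j'$, the limit is not affine. Moreover, $Lv_j+\beta_j(v_j)\to0$ locally uniformly for suitable $\beta_j\in\mathcal M$. Since $1+\delta<2s$, it follows that

$$\beta_j(v_j)\to b:=-L\tilde v\quad\text{in the sense of distributions.}$$

**Step 2: Two properties of $b$.** Let $\phi_\lambda\ge0$ be a standard mollifier supported in $D_\lambda$. Subtracting Taylor polynomials of $\tilde v$, we see that $\|b*\phi_\lambda\|_\infty\le C\lambda^{1+\delta-2s}$, which tends to zero as $\lambda\to\infty$. If $\sup_Dv_j\le\inf_{D'}v_j$ for two balls $D,D'$, then $\beta_j(v_j)$ is bounded above in $D$ by each of its weighted means over $D'$. This gives the first property.

(i) *Suppose that for every ball $D$ there are arbitrarily large balls $D'$ such that $\sup_Dv_j\le\inf_{D'}v_j$ for large $j$. Then $b\le0$. Likewise, $b\ge0$ if this holds with $\inf_Dv_j\ge\sup_{D'}v_j$.*

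The second property is the following.

(ii) *If $b\le0$, then $\tilde v$ is superharmonic. If $b\ge0$, then $\tilde v$ is subharmonic.*

Indeed, let $b\le0$. The function $Z:=-\Delta(\tilde v*\phi_\varepsilon)$ is bounded together with its derivatives, and $(-\Delta)^aZ\ge0$. Hence $Z\ge p_t*Z$, where $p_t$ is the probability kernel of $e^{-t(-\Delta)^a}$. We have $\|Z*\phi_\lambda\|_\infty\le C\lambda^{\delta-1}$, while $\|p_t-p_t*\phi_\lambda\|_1\to0$ as $t\to\infty$ for fixed $\lambda$. Thus $p_t*Z\to0$, and $Z\ge0$. The other case is symmetric.

**Step 3: Conclusion.** If $b=0$, then $\tilde v$ is harmonic by (ii). Having subquadratic growth, it is affine, which is a contradiction. We now show that $b=0$.

Suppose first that $|\nabla v_j(0)|\to\infty$ along a subsequence, with limit direction $e$. Balls $D'$ placed far away in the directions $\pm e$ fulfill the two conditions in (i), so $b=0$.

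Otherwise, we may assume that $v_j\to v$ in $C^1_{\rm loc}$, where $v-\tilde v$ is linear. The function $v$ cannot be bounded. For if it were, Lemma 3.1 applied to $v_j(\lambda\,\cdot)$ would give in the limit

$$\|D^2v\|_{L^2(D_\lambda)}\le C\lambda^{-1/2}\|v\|_\infty\quad\text{for all }\lambda>0,$$

and $v$ would be affine. By symmetry, we may assume that $\sup v=+\infty$. Observe that

$$v\ge v(x)-4\lambda^{1+\delta}\quad\text{on a half of the ball }D_\lambda(x),\ \text{ for all }x\text{ and }\lambda.\tag{3.2}$$

So every superlevel set of $v$ contains arbitrarily large balls. By (i) and (ii), $b\le0$ and $v$ is superharmonic. If $\inf v=-\infty$, the same reasoning gives $b\ge0$.

It remains to consider $m:=\inf v>-\infty$. The superharmonic function $v$ is not constant, so $v>m$ everywhere, and its means over $D_\lambda$ tend to $m$ as $\lambda\to\infty$. Hence there are balls of any prescribed radius over which the integral of $v-m$ is arbitrarily small. By (3.2), $v-m$ is then uniformly small in the concentric balls of half the radius. Thus (i) gives $b\ge0$ in this case too. ∎

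**Lemma 3.3.** *Let $g$ be constant, $\|w\|_*\le1$, and $1+2a<p<2$. Then the vector field $V$ with components $V_i:=|\partial_iw|^{p/(2s)}\operatorname{sign}\partial_iw$ satisfies $\int_{D_\rho}|\nabla V|^{2s}\le C$.*

*Proof.* After cutting off, $w$ is smooth and bounded in $H^{1+s}(\mathbb R^3)\cap C^{1,1/2}(\mathbb R^3)$, by the previous lemmas. Let $z:=\chi\partial_iw$, where $\chi\in C_c^\infty(D_{R'})$ equals one in $D_\rho$. Then

$$Lz+\beta'(w)z=\chi\partial_ig+[L,\chi]\partial_iw,$$

and the right-hand side is bounded in $H^{-a}$ by (F1).

The function $|z|^{p-2}z$ is supported in $D_R$ and bounded in $C^{(p-1)/2}$. Since $(p-1)/2>a$, it is bounded in $H^a$. We test by it, drop the term with $\beta'$, and apply Lemma 2.1. This bounds $\int_{\{z\neq0\}}|z|^{p-2s}|\nabla z|^{2s}$. The assertion follows by approximating $V_i$ with $\big((|z|+\varepsilon)^{p/(2s)}-\varepsilon^{p/(2s)}\big)\operatorname{sign}z$. ∎

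## 4 A local estimate for the multiplier

In this section, we assume that

$$2\le q<\infty,\qquad 0<2aq<1.\tag{4.1}$$

Then (4.1) also holds with $2$ in place of $q$. We fix $w\in H^{2s}(\mathbb R^3)$ and $\beta\in\mathcal M$, and put $g:=Lw+\beta(w)$.

For a dyadic cube $K$, let $x_K$ be its center, $\ell_K$ its side length, and $K^{(j)}$ its $j$-th ancestor, with $K^{(0)}=K$. Let $5K$ be the concentric cube of side $5\ell_K$, and let $K^*:=D_{21\ell_K}(x_K)$. We define

$$\operatorname{osc}(w,K):=\sup_{5K}w-\inf_{5K}w,\qquad\operatorname{exc}(w,K):=\min_{l\text{ affine}}\|w-l\|_{L^\infty(5K)}.$$

The cube is called *critical* if $\operatorname{osc}(w,K)\le12\operatorname{exc}(w,K)$. Taking $R=20$ in the notation of Section 3, we also set

$$E(K):=\ell_K^{-2s}\operatorname{osc}(w,K),\qquad\Theta(K):=\sum_{j\ge0}2^{-j}E(K^{(j)}),\qquad\Phi(K):=[g(x_K+\ell_K\,\cdot)].$$

Note that $\Theta(K)\le C\Theta(K^{(1)})$.

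To *normalize* $K$ means to replace $w$ by $\ell_K^{-2s}\big(w(x_K+\ell_K\,\cdot)-w(x_K)\big)$, transforming $g$, $\beta$ and the grid accordingly. This makes $K$ the unit cube centered at the origin and leaves $E$, $\Theta$, $\Phi$ unchanged. Since then $D_{2^{j+1}}\subset5K^{(j)}$, we have

$$\|w\|_*\le C\Theta(K)\quad\text{after normalization.}\tag{4.2}$$

**Lemma 4.1.** *There is $\kappa>0$ such that, for all dyadic cubes $K$ and all $\theta=2^{-m}$, $m\in\mathbb N$,*

$$\sum_{\substack{K'\subset K\text{ critical}\\ \ell_{K'}=\theta\ell_K}}|K'|\,E(K')^q\le|K|\big(C\theta^\kappa\,\Theta(K)^q+C_\theta\,\Phi(K)^q\big),$$

*where $C$ does not depend on $\theta$.*

*Proof.* By (4.1), we can choose $p\in(1+2a,2)$ close to $1+2a$, and then $\delta<1$ close to $1$, such that

$$\kappa:=2s-p-2aq-(1-\delta)(q-p)>0.$$

We normalize $K$. Below, $K'$ runs through its dyadic subcubes of side $\theta$. Put

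$$G(v,K'):=\big(24\operatorname{exc}(v,K')-\operatorname{osc}(v,K')\big)_+.$$

This quantity is Lipschitz continuous in $v\in L^\infty(D_5)$. On critical cubes, $\operatorname{osc}(w,K')\le G(w,K')$.

**Step 1: Constant right-hand sides.** Let $v$ solve (3.1) in $D_{20}$ with a constant right-hand side. We claim that

$$\sum_{K'}|K'|\big(\theta^{-2s}G(v,K')\big)^q\le C\theta^\kappa\|v\|_*^q.\tag{4.3}$$

We may assume $\|v\|_*=1$. Let $V$ be the field associated with $v$ in Lemma 3.3, and let $\gamma:=2s/p$. Then $1<\gamma<2$.

Fix $K'$ with $G(v,K')>0$. Let $\bar V$ be the mean of $V$ over $5K'$, and define $\mathbf m\in\mathbb R^3$ by $m_i:=|\bar V_i|^\gamma\operatorname{sign}\bar V_i$. The Sobolev–Poincaré inequality gives

$$\Big(\theta^{-3}\int_{5K'}|V-\bar V|^6\Big)^{1/6}\le C\varepsilon,\qquad\varepsilon:=\theta\Big(\theta^{-3}\int_{5K'}|\nabla V|^{2s}\Big)^{1/(2s)}.$$

For every $\eta>0$, we have $|\nabla v-\mathbf m|\le\eta|\mathbf m|+C_\eta|V-\bar V|^\gamma$. Since $6/\gamma>3$, Morrey's inequality provides an affine function $l$ with gradient $\mathbf m$ such that

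$$X:=\|v-l\|_{L^\infty(5K')}\le C\theta\big(\eta|\mathbf m|+C_\eta\varepsilon^\gamma\big).$$

On the other hand, $\theta|\mathbf m|\le\operatorname{osc}(v,K')+2X\le26X$, because $G(v,K')>0$. For small $\eta$, we conclude that $G(v,K')\le24X\le C\theta\varepsilon^\gamma$. Hence, by Lemma 3.3,

$$\sum_{K'}|K'|\big(\theta^{-2}G(v,K')\big)^p\le C\theta^{2s-p}\int_{D_5}|\nabla V|^{2s}\le C\theta^{2s-p}.$$

Lemma 3.2 also gives $\theta^{-2}G(v,K')\le C\theta^{\delta-1}$. Together, these two bounds prove (4.3).

**Step 2: Comparison.** We abbreviate $\Theta=\Theta(K)$ and $\Phi=\Phi(K)$, and let $c$ attain the infimum in $[g]$. By convex minimization, there is $z$ in the $H^s$-closure of $C_c^\infty(D_{20})$ such that $v:=w+z$ solves $Lv+\beta(v)=c$ in $D_{20}$. Testing the difference of the two equations by $z$ gives $\|z\|_{H^s}\le C\Phi$.

By (4.2), $\|v\|_*\le C(\Theta+\Phi)$. Lemma 3.1 then bounds both $v$ and $w$ in $H^2(D_5)$ by $C(\Theta+\Phi)$. The Gagliardo–Nirenberg inequality yields

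$$\|w-v\|_{L^\infty(D_5)}\le C\Phi^{1/4}(\Theta+\Phi)^{3/4}.$$

In view of (4.3), the sum in the statement is thus at most

$$C\theta^\kappa(\Theta+\Phi)^q+C\theta^{-2sq}\Phi^{q/4}(\Theta+\Phi)^{3q/4}.$$

Young's inequality finishes the proof. ∎

Now fix a dyadic unit cube $K_0$. Let $\mathcal T$ be the family of dyadic cubes $K\subset K_0$ such that $K$ and all of its ancestors contained in $K_0$ are critical.

**Lemma 4.2.** *For every dyadic cube $P\subset K_0$,*

$$\sum_{K\subset P}|K|\Phi(K)^q\le C\int_{P^*}|g|^q,\qquad\sum_{K\in\mathcal T,\,K\subset P}|K|\Theta(K)^q\le C\Big(|P|\Theta(P)^q+\int_{P^*}|g|^q\Big).$$

*Proof.* For the first estimate, we may set $g=0$ outside $P^*$. Consider the cubes of side $\ell$, and split $g$ at the frequency $1/\ell$. We treat the low frequencies by Poincaré's inequality. For the high frequencies, we use duality and the bound $\|\sum\phi_K\|_{H^a}^2\le C\sum\|\phi_K\|_{H^a}^2$, valid for functions whose supports have bounded overlap. The result is

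$$\sum_{\ell_K=\ell}|K|\Phi(K)^2\le C\int\min\big\{|\ell\omega|^2,|\ell\omega|^{-2a}\big\}\,|\hat g(\omega)|^2d\omega.$$

Summation over dyadic $\ell$ settles the case $q=2$. Since $\Phi(K)\le C\|g\|_\infty$, the case $q>2$ follows by Marcinkiewicz interpolation.

For the second estimate, let $E_k$, $\Theta_k$, $\Phi_k$ be the sums of $|K|E(K)^q$, $|K|\Theta(K)^q$, $|K|\Phi(K)^q$ over the cubes $K\in\mathcal T$ with $K\subset P$ and $\ell_K=2^{-k}\ell_P$. Put $Z:=|P|\Theta(P)^q$. The ancestors of these cubes within $P$ belong to $\mathcal T$. Hence Jensen's inequality and Lemma 4.1 give

$$\Theta_k\le C\sum_{j=0}^k2^{-j}E_{k-j}+C2^{-k}Z,\qquad E_{k+m}\le C2^{-m\kappa}\Theta_k+C_m\Phi_k.$$

Also, $E_k\le C_mZ$ for $k<m$. Thus, for every $n$,

$$\sum_{k\le n}E_k\le C2^{-m\kappa}\sum_{k\le n}E_k+C_m\Big(Z+\sum_k\Phi_k\Big).$$

We fix $m$ so large that the first term on the right can be absorbed, and let $n\to\infty$. The bound for $\sum_k\Theta_k$ follows. ∎

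**Proposition 4.3.** *For every $\rho>0$,*

$$\|\beta(w)\|_{L^q(D_\rho)}\le C\|g\|_{L^q(D_{2\rho})}+C_\rho\|w\|_{H^2(\mathbb R^3)},$$

*where $C$ does not depend on $\rho$.*

*Proof.* By scaling and covering, it suffices to prove that

$$\|\beta(w)\|_{L^q(K_0)}\le CN,\qquad N:=\|g\|_{L^q(K_0^*)}+\|w\|_{H^2(\mathbb R^3)}.$$

Put $F:=Lw$ and $b:=\beta(w)=g-F$. Mean values over cubes are indicated by subscripts.

**Step 1: Differences of mean values.** If $K'\subset5K$ is a cube of side $\ell_K$ or $\ell_K/2$, then

$$|F_{K'}-F_K|\le C\big(\Theta(K)+\Phi(K)\big).\tag{4.4}$$

Indeed, normalize $K$ and take $\chi\in C_c^\infty(D_{10})$ equal to one in $D_6$. By Lemma 3.1 and (4.2), $\|L(\chi w)\|_{H^{-a}}$ is bounded by the right-hand side of (4.4). By (F1), so is the gradient of $L((1-\chi)w)$ in $D_5$. Characteristic functions of cubes belong to $H^t$ for $t<1/2$, which proves (4.4).

Since $2a<1/2$, the last fact also gives $|F_{K_0}|\le CN$. Moreover, $\Theta(K_0)\le C\|w\|_\infty\le CN$.

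**Step 2: Stopping.** Let $\mathcal S$ be the family of maximal dyadic cubes in $K_0$ that are not critical. Each of them is $K_0$ or a child of a cube in $\mathcal T$. By Lemma 4.2,

$$\sum_{K\in\mathcal T\cup\mathcal S}|K|\big(\Theta(K)+\Phi(K)\big)^q\le CN^q.\tag{4.5}$$

Define $\tilde F:=F_K$ on each $K\in\mathcal S$, and $\tilde F:=F$ elsewhere in $K_0$. For $P\in\mathcal T$, we use the orthogonality of dyadic martingale differences, then (4.4), and then Lemma 4.2 with the exponent $2$. We obtain

$$\int_P|\tilde F-\tilde F_P|^2=\sum_{\substack{K\in\mathcal T\\K\subset P}}\ \sum_{K'\text{ child of }K}|K'|\,|F_{K'}-F_K|^2\le C\Big(|P|\Theta(P)^2+\int_{P^*}g^2\Big).$$

On every other dyadic subcube of $K_0$, the function $\tilde F$ is constant. For $q=2$, the choice $P=K_0$ gives $\|\tilde F\|_{L^2(K_0)}\le CN$.

Let $q>2$, and let $\mathsf M$ be the Hardy–Littlewood maximal operator, with $g$ set to zero outside $K_0^*$. The dyadic sharp maximal function of $\tilde F$ is bounded by

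$$C\sup_{P\in\mathcal T}\Theta(P)\mathbf 1_P+C\,(\mathsf M(g^2))^{1/2}.$$

By (4.5), this has $L^q$ norm at most $CN$. The Fefferman–Stein inequality [12], in its dyadic form, bounds $\|\tilde F-F_{K_0}\|_{L^q(K_0)}$ by a multiple of that norm. So $\|\tilde F\|_{L^q(K_0)}\le CN$ in all cases.

**Step 3: Monotonicity.** Outside the cubes of $\mathcal S$, we have $b=g-\tilde F$. Let $K\in\mathcal S$, and let $\mathbf m$ be the gradient of a best affine approximation of $w$ in $5K$. Then

$$12\operatorname{exc}(w,K)<\operatorname{osc}(w,K)\le5\ell_K\sum_i|m_i|+2\operatorname{exc}(w,K),$$

so $\ell_K\sum_i|m_i|>2\operatorname{exc}(w,K)$. The cubes $K^\pm:=K\pm2\ell_K(\operatorname{sign}m_i)_{i=1}^3$ lie in $5K$ and therefore satisfy

$$\sup_{K^-}w\le\inf_Kw,\qquad\sup_Kw\le\inf_{K^+}w.$$

As $\beta$ is nondecreasing, $b_{K^-}\le b\le b_{K^+}$ in $K$. With (4.4), this gives

$$|b|\le C\,\mathsf Mg+|\tilde F|+C\big(\Theta(K)+\Phi(K)\big)\quad\text{in }K.$$

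The assertion now follows from (4.5) and Step 2. ∎

## 5 Maximal regularity for the stationary problem

By a solution to (1.4) we mean a function $y\in V_B^\sigma$ with $f_1(y)\in L^1(\Omega)$ that satisfies this inequality. Our main result is the following.

**Theorem 5.1.** *Assume (A2), $2\le q<\infty$, and $4\sigma<2+1/q$. There is a constant $C_*$, depending only on $\Omega$, $\sigma$ and $q$, with the following property. If $f_1$ is as in (A3), $g\in L^q(\Omega)$, and $y$ solves (1.4), then $y\in V_B^{2\sigma}$, the function $\xi:=g-B^{2\sigma}y$ belongs to $\partial f_1(y)$ almost everywhere, and*

$$\|B^{2\sigma}y\|_q+\|\xi\|_q\le C_*\|g\|_q.$$

*Proof.* The hypotheses amount to (4.1). In the first two steps, we let $\beta\in\mathcal M$ and $y\in V_B^{2\sigma}$ with $B^sy\in L^q(\Omega)$, and we prove that

$$\|B^sy\|_q+\|\beta(y)\|_q\le C_*\|B^sy+\beta(y)\|_q.\tag{5.1}$$

**Step 1: Boundary charts.** Let $\rho>0$ be small. Near a point of $\Gamma$, take boundary normal coordinates $\Psi$ on the half-ball $D_{4\rho}^+$, with $D\Psi(0)$ orthogonal, and put $U:=\Psi(D_{4\rho}^+)$. Let $B_0$ be the Neumann Laplacian in the half-space. Set $Jz:=\chi\cdot(z\circ\Psi)$, where $\chi\in C_c^\infty(D_{3\rho})$ is radial, $0\le\chi\le1$, and $\chi=1$ in $D_{2\rho}$.

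The map $J$ preserves the Neumann condition, and $P:=B_0J-JB$ is a differential operator. Its second-order part contains only tangential derivatives, with coefficients bounded by $C\rho$. We have

$$B_0^sJ-JB^s=B_0^aP+(B_0^aJ-JB^a)B.$$

Multiplication by a smooth compactly supported function commutes with $(1-\Delta)^a$ up to an operator that is bounded in $L^q$. So (F2) gives

$$\|B_0^aPy\|_q\le C\rho\|B^sy\|_q+C_\rho\|y\|_{W^{2,q}}.$$

For the second term, Balakrishnan's formula shows, first for $z$ in the domain of $B$, that

$$\begin{aligned}(B_0^aJ-JB^a)z&=c_a\int_0^\infty t^a\big(J(B+t)^{-1}-(B_0+t)^{-1}J\big)z\,dt\\&=c_a\int_0^\infty t^a(B_0+t)^{-1}P(B+t)^{-1}z\,dt.\end{aligned}$$

By the first expression, the part $t\le1$ is bounded by $C\|z\|_q$. For $t\ge1$, we pair with $\phi\in L^{q'}$ and put $z_t:=(B+t)^{-1}z$ and $\phi_t:=(B_0+t)^{-1}\phi$. One tangential integration by parts, together with $\|z_t\|_{W^{1,q}}\le Ct^{-1/2}\|z\|_q$, gives

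$$|\langle Pz_t,\phi_t\rangle|\le C\rho\int_{D_{3\rho}^+}|(\nabla z_t)\circ\Psi|\,|\nabla\phi_t|+C_\rho t^{-3/2}\|z\|_q\|\phi\|_{q'}.$$

We multiply by $t^a$, integrate, and use the Cauchy–Schwarz inequality in $t$. Then (2.1), with $\gamma=a$ in $L^q$ and with $\gamma=0$ in $L^{q'}$, yields

$$\|(B_0^aJ-JB^a)z\|_q\le C\rho\|B^az\|_q+C_\rho\|z\|_q.$$

By density, this applies to $z=By$. Altogether,

$$\|(B_0^sJ-JB^s)y\|_q\le C\rho\|B^sy\|_q+C_\rho\|y\|_{W^{2,q}}.\tag{5.2}$$

If $P$ has order one, the same computation gives (5.2) without the first term on the right. This happens for an interior cutoff, with $B_0=-\Delta$ in $\mathbb R^3$. It also happens if $B_0=B$ and $J$ is multiplication by a smooth function $\zeta$ with zero normal derivative. In particular, $\|[B^s,\zeta]y\|_q\le C_\zeta\|y\|_{W^{2,q}}$.

Choose such a $\zeta$ with $0\le\zeta\le1$, vanishing outside $U$ and equal to one on $\Psi(D_{3\rho}^+)$. Applying (5.2) to $\zeta y$, we obtain

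$$\|(B_0^sJ-JB^s)y\|_q\le C\rho\|B^sy\|_{L^q(U)}+C_\rho\|y\|_{W^{2,q}}.\tag{5.3}$$

**Step 2: Proof of (5.1).** Put $g:=B^sy+\beta(y)$. The even extension $w$ of $Jy$ belongs to $H^{2s}(\mathbb R^3)$, and $Lw$ is the even extension of $B_0^sJy$. Proposition 4.3 and (5.3) give

$$\|\beta(y)\|_{L^q(\Psi(D_\rho^+))}\le C\|g\|_{L^q(U)}+C\rho\|B^sy\|_{L^q(U)}+C_\rho\|y\|_{W^{2,q}}.$$

We cover a neighborhood of $\Gamma$ by such charts, so that the overlap of the sets $U$ is bounded independently of $\rho$. The rest of $\Omega$ is covered by interior balls, for which the middle term is absent. Summing the $q$-th powers, we find that

$$\|B^sy\|_q+\|\beta(y)\|_q\le C\rho\|B^sy\|_q+C_\rho\big(\|g\|_q+\|y\|_{W^{2,q}}\big).$$

We fix $\rho$ small and absorb the first term. By compactness, $\|y\|_{W^{2,q}}\le\varepsilon\|B^sy\|_q+C_\varepsilon\|y\|_2$, so it remains to bound $\|y\|_2$.

Shifting the argument of $\beta$, we may assume that $y$ has mean zero. Then $(\beta(y),y)=(\beta(y)-\beta(0),y)\ge0$. Hence $\|y\|_2^2\le C\|B^\sigma y\|_2^2\le C(g,y)$, and (5.1) is proved. By mollification, it extends to all nondecreasing Lipschitz functions $\beta$.

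**Step 3: General potentials.** Let $f_1$, $g$, $y$ be as in the statement. Let $\beta_\lambda$ be the Yosida approximation of $\partial f_1$, and let $y_\lambda\in V_B^{2\sigma}$ solve

$$y_\lambda+B^sy_\lambda+\beta_\lambda(y_\lambda)=g+y.$$

Testing by $y_\lambda$ bounds $y_\lambda$ in $H$. Then (5.1) with the exponent $2$ bounds $B^sy_\lambda$ and $\beta_\lambda(y_\lambda)$ in $H$.

Along a sequence $\lambda\searrow0$, we thus have $y_\lambda\to\bar y$ uniformly and weakly in $V_B^{2\sigma}$, and $\beta_\lambda(y_\lambda)\to\xi$ weakly in $H$. By maximal monotonicity, $\xi\in\partial f_1(\bar y)$. So $\bar y$ solves (1.4) with the datum $g+y-\bar y$. Adding the inequalities for $y$ and $\bar y$ shows that $\bar y=y$.

Finally, (5.1) gives $\|B^sy_\lambda\|_q+\|\beta_\lambda(y_\lambda)\|_q\le C_*\|g+y-y_\lambda\|_q$, and we pass to the limit. ∎

**Remark 5.2.** The sign condition mentioned in the introduction fails throughout the range of Theorem 5.1. Let $v_1,v_2\in C_c^\infty(\Omega)$ be nonzero, with values in $[0,1]$ and disjoint supports. For $1<s<2$, there is $c>0$ such that

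$$(B^sv_1,v_2)=c\int_0^\infty(e^{-tB}v_1,v_2)\,t^{-1-s}dt>0.$$

Take $v:=1+\varepsilon v_1-v_2$, and let $\beta_\lambda$ be the Yosida approximation of $\partial I_{[-1,1]}$. Then $\beta_\lambda(v)=\varepsilon v_1/\lambda$, and $(B^sv,\beta_\lambda(v))<0$ for small $\varepsilon>0$.

We now show that the range cannot be enlarged, even if one gives up uniformity and fixes the potential.

**Theorem 5.3.** *Assume (A2), $2\le q<\infty$, and $4\sigma\ge2+1/q$. Let $f_1=I_{[-1,1]}$, or $f_1=\alpha h$ with any fixed $\alpha>0$. Then there are $g\in L^q(\Omega)$ and a nonconstant solution $y$ to (1.4), with $-1\le y\le0$, such that the functional $B^{2\sigma}y\in(V_B^\sigma)^*$ does not belong to $L^q(\Omega)$.*

*Proof.* Let $0\in\Omega$. We first construct a continuous function $w\in H^s(\mathbb R^3)$ and a finite measure $\nu\ge0$, both supported close to the origin, such that

$$0\le w\le\tfrac12,\qquad w\nu=0,\qquad Lw-\nu\in L^q,\qquad\nu\notin L^q.\tag{5.4}$$

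For $s>3/2$, the measure $\nu$ will be concentrated on $\{x_1=0\}$. For $s\le3/2$, it will be a function that is smooth for $x_1\ne0$ and satisfies

$$|D^k\nu|\le C|x_1|^{-3k},\qquad k=1,2,3.\tag{5.5}$$

**Step 1: Profiles.** A *profile* consists of a continuous function $W\ge0$ and a finite measure $N\ge0$ on $\mathbb R$, both compactly supported, with $WN=0$ and $|\partial|^{2s}W-N\in L^1\cap L^q$. For a profile, $|\hat W(\omega)|\le C_W(1+|\omega|)^{-2s}$.

Fix $0\le\eta\in C_c^\infty(\mathbb R^2)$ with $\|\eta\|_q=1$. For $\Lambda\ge1$, put $w:=W(x_1)\eta(x'/\Lambda)$ and $\nu:=N(x_1)\eta(x'/\Lambda)$. Since $0\le|\omega|^{2s}-|\omega_1|^{2s}\le s|\omega'|^2|\omega|^{2s-2}$, the Hausdorff–Young inequality gives

$$\|Lw-\nu\|_q\le\Lambda^{2/q}\Big(\big\||\partial|^{2s}W-N\big\|_q+C_W\Lambda^{-2}\Big).\tag{5.6}$$

**Step 2: Construction of $(w,\nu)$.** Let $0\le\chi\in C_c^\infty(-2,2)$ equal one on $[-1,1]$. We distinguish three cases.

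*Case 1: $a>1/2$.* The function $Y$ with $\hat Y=(1+|\omega|^{2s})^{-1}$ is even and of class $C^2$. It satisfies $|\partial|^{2s}Y=\delta_0-Y$ and $x^2Y\in H^{2s+1}(\mathbb R)$. For large $M$, the pair $W:=\chi\cdot(Y-Y(0)+Mx^2)$, $N:=\delta_0$ is therefore a profile. After a dilation and multiplication by a small constant, (5.6) yields (5.4).

*Case 2: $1/q\le a\le1/2$.* The function $x_+^a$ is annihilated by $|\partial|^{2a}$ on $(0,\infty)$. By homogeneity, $|\partial|^{2a}x_+^a=-c|x|^{-a}\mathbf 1_{\{x<0\}}$ with $c>0$. Hence

$$W:=\chi\,x_+^{s+1},\qquad N:=cs(s+1)\,\chi\,|x|^{-a}\mathbf 1_{\{x<0\}}$$

form a profile with $N\notin L^q$. We conclude as in Case 1, and (5.5) is evident.

*Case 3: $1/(2q)\le a<1/q$.* Let $N:=c(1-x^2)^{-a}\mathbf 1_{(-1,1)}\in L^q$ be the Riesz equilibrium density of $[-1,1]$. For the right choice of $c>0$, its potential $|\partial|^{-2a}N$ equals one on $[-1,1]$ and is smaller elsewhere [14]. Define $W$ by

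$$W''=1-|\partial|^{-2a}N,\qquad W=0\ \text{ on }[-1,1].$$

Then $W\ge0$, and $|W^{(k)}(x)|\le C|x|^{2-k}$ for $|x|\ge2$ and $k\le3$. For $R\ge2$, put $W_R:=\chi(\cdot/R)W$. We claim that

$$G_R:=|\partial|^{2s}W_R-N=|\partial|^{2a}(W-W_R)''\quad\text{satisfies}\quad|G_R(x)|\le CR^{-2a}(1+|x|/R)^{-1-2s}.$$

For $|x|\ge4R$, this follows from the first expression and the decay of the kernel of $|\partial|^{2s}$. For $|x|\le4R$, it follows from the second one, because $(W-W_R)''(R\,\cdot)$ is bounded in $W^{1,\infty}(\mathbb R)$.

Since $2aq\ge1$, the functions $G_R$ tend to zero weakly in $L^q$. By Mazur's lemma, convex combinations of the $W_R$ form profiles with $N$ whose errors are arbitrarily small in $L^q$. We may also replace $N$ by an $L^q$-close nonnegative function in $C_c^\infty(-1,1)$. Taking $\Lambda$ large in (5.6), we obtain compactly supported nonnegative pairs $(w_j,\nu_j)$ with

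$$\nu_j\in C_c^\infty,\qquad w_j\nu_j=0,\qquad\|\nu_j\|_q=1,\qquad\|Lw_j-\nu_j\|_q\le2^{-j}.$$

These properties are invariant under translations and under the scaling

$$(w,\nu)\mapsto\big(\varepsilon^{2s-3/q}w(\cdot/\varepsilon),\ \varepsilon^{-3/q}\nu(\cdot/\varepsilon)\big).$$

We use this to move the $j$-th pair into the ball of radius $\varepsilon_j$ centered at $(3\varepsilon_j,0,0)$. If $\varepsilon_j$ decreases fast enough, then these balls are disjoint, $\|w_j\|_{H^s}+\|w_j\|_\infty\le2^{-j-1}$, and $|D^k\nu_j|\le\varepsilon_j^{-3k}$ for $k=1,2,3$. The sums $w:=\sum_{j\ge1}w_j$ and $\nu:=\sum_{j\ge1}\nu_j$ satisfy (5.4) and (5.5).

**Step 3: The double obstacle potential.** Put $y:=w-1$. By (F3), $g:=B^sy-\nu\in L^q(\Omega)$, so $B^sy\notin L^q(\Omega)$. Mollification shows that $\nu$ acts by integration on bounded elements of $V_B^\sigma$; for $s>3/2$, note that these elements are continuous. Hence every $v\in V_B^\sigma$ with $|v|\le1$ satisfies

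$$(B^\sigma y,B^\sigma(y-v))-(g,y-v)=-\int(1+v)\,d\nu\le0.$$

This is (1.4).

**Step 4: The logarithmic potential.** Let $\psi\in C_c^\infty(\Omega\cap D_1)$, with $0\le\psi\le1$, equal one near the supports of $w$ and $\nu$. Put $\zeta:=\frac12(\psi x_1^{10}+1-\psi)$. Then $0\le\zeta\le1/2$ and $\ln\zeta\in L^q(\Omega)$.

If $s\le3/2$, we set $z:=\zeta e^{-\nu/\alpha}$ and $y:=w+z-1$. By (5.5), $z$ is of class $C^3$, and it is constant near $\Gamma$. So $B^sy-\nu\in L^q(\Omega)$. Where $\nu>0$, we have $1+y=\zeta e^{-\nu/\alpha}$. Elsewhere, $\zeta\le1+y\le1$. Consequently,

$$|\alpha h'(y)+\nu|\le\alpha(|\ln\zeta|+\ln2),$$

and $g:=B^sy+\alpha h'(y)$ belongs to $L^q(\Omega)$. The convexity of $h$ yields (1.4).

If $s>3/2$, we set $y:=w+\zeta-1$. Then $h'(y)\in L^q(\Omega)$, and $y=-1$ on $\operatorname{supp}\nu$. Convexity and the argument of Step 3 give (1.4) with $g:=B^sy-\nu+\alpha h'(y)\in L^q(\Omega)$.

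In both cases, $B^sy\notin L^q(\Omega)$ because $\nu\notin L^q$. ∎

## 6 Strong solutions and the deep quench limit

We return to the evolutionary system. For the existence of variational solutions, see [8, Thm. 2.6]. The following result applies to all of them.

**Theorem 6.1.** *Assume (A1)–(A3).*

*(i) If $\sigma<5/8$, then every variational solution with $u\in L^2(Q)$ is strong. Whenever $2\le q<\infty$ and $4\sigma<2+1/q$, we have for almost every $t$ that*

$$\|B^{2\sigma}y(t)\|_q+\|\xi(t)\|_q\le C_*\big\|\big(\mu+u-f_2'(y)-\tau\partial_ty\big)(t)\big\|_q.\tag{6.1}$$

*If $\partial f_1$ is single-valued, then $\mu$ is uniquely determined by $y$ and $u$.*

*(ii) If $\sigma\ge5/8$, and $f_1=I_{[-1,1]}$ or $f_1=\alpha h$ with $\alpha>0$, then there is a stationary variational solution that is not strong. Its control is a time-independent element of $H$, and the mean value of $y$ lies in $(-1,1)$.*

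*Proof.* (i) The function $g=\mu+u-f_2'(y)-\tau\partial_ty$ belongs to $L^2(Q)$. We apply Theorem 5.1 at almost every time, and integrate the square of (6.1) for $q=2$. If $\partial f_1$ is single-valued, then (1.2) is a formula for $\mu$.

(ii) Take $y$ and $g$ from Theorem 5.3 with $q=2$, and put $y_0:=y$, $\mu:=0$, $u:=g+f_2'(y)$. ∎

For the deep quench limit, we add the assumptions on the data used in [9]:

**(A4)** $f_2\in C^3(\mathbb R)$, $u\in H^1(0,T;H)\cap L^\infty(Q)$, and $y_0\in V_B^\sigma$ with $\|y_0\|_\infty<1$.

By [9, Thms. 3.1 and 3.3], the system with $f_1=\alpha h$, $0<\alpha\le1$, then has variational solutions $(\mu^\alpha,y^\alpha)$ with

$$\|\mu^\alpha\|_{L^2(0,T;V_A^r)}+\|y^\alpha\|_{L^\infty(0,T;V_B^\sigma)}+\|\tau^{1/2}\partial_ty^\alpha\|_{L^2(Q)}\le C.\tag{6.2}$$

Moreover, every sequence $\alpha\searrow0$ has a subsequence along which

$$\mu^\alpha\to\mu\ \text{ and }\ \tau\partial_ty^\alpha\to\tau\partial_ty\ \text{ weakly in }L^2(Q),\qquad y^\alpha\to y\ \text{ in }C^0([0,T];H).\tag{6.3}$$

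The limit $(\mu,y)$ is a variational solution for $f_1=I_{[-1,1]}$. We can now pass to the limit in each term of (1.2) separately.

**Theorem 6.2.** *Assume (A1)–(A4) and $\sigma<5/8$. Then $|y^\alpha|<1$ almost everywhere, (1.2) holds with $\xi^\alpha=\alpha h'(y^\alpha)$, and*

$$\|y^\alpha\|_{L^2(0,T;V_B^{2\sigma})}+\|\alpha h'(y^\alpha)\|_{L^2(Q)}\le C\quad\text{for all }\alpha\in(0,1].\tag{6.4}$$

*Along every sequence $\alpha\searrow0$ for which (6.3) holds,*

$$y^\alpha\to y\quad\text{weakly in }L^2(0,T;V_B^{2\sigma})\text{ and strongly in }L^2(0,T;H^2(\Omega)),$$
$$\alpha h'(y^\alpha)\to\xi\quad\text{weakly in }L^2(Q),$$

*where $\xi\in\partial I_{[-1,1]}(y)$ is the multiplier of the strong solution $(\mu,y)$.*

*Proof.* The subdifferential of $h$ is empty at $\pm1$, so the first two assertions follow from Theorem 6.1(i). Since $C_*$ does not depend on $\alpha$, (6.1) and (6.2) imply (6.4).

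Together with (6.3), this gives the weak convergence of $y^\alpha$. Its strong convergence follows by interpolation, since $4\sigma>2$. Comparison in (1.2) then shows that $\alpha h'(y^\alpha)$ converges weakly to

$$\mu+u-f_2'(y)-\tau\partial_ty-B^{2\sigma}y.$$

By Theorem 6.1(i), this function belongs to $\partial I_{[-1,1]}(y)$ almost everywhere. ∎

**Remark 6.3.** The examples in Theorem 6.1(ii) lie in the class of data admitted in [8], but we do not claim that they satisfy (A4). Our results also leave open the estimate (1.5) for $1<q<2$, for other operators $B$, and in dimensions above three. The dimension entered through Step 3 of Lemma 3.2 and through the Sobolev embeddings.

## References

[1] F. Bernis, Integral inequalities with applications to nonlinear degenerate parabolic equations. In: "Nonlinear Problems in Applied Mathematics", SIAM, Philadelphia, 1996.

[2] A. Bonfoh, G. Schimperna, A doubly fractional Cahn–Hilliard equation with singular potential: regularity and the global attractor. Preprint arXiv:2612.07038 (2026).

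[3] G. Bourdaud, Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. **97** (1991), 351–360.

[4] H. Brezis, M.G. Crandall, A. Pazy, Perturbations of nonlinear maximal monotone sets in Banach space. Comm. Pure Appl. Math. **23** (1970), 123–144.

[5] H. Brezis, W.A. Strauss, Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan **25** (1973), 565–590.

[6] L.A. Caffarelli, I. Peral, On $W^{1,p}$ estimates for elliptic equations in divergence form. Comm. Pure Appl. Math. **51** (1998), 1–21.

[7] P. Colli, G. Gilardi, Well-posedness, regularity and asymptotic analyses for a fractional phase field system. arXiv:1806.04625 (2018).

[8] P. Colli, G. Gilardi, J. Sprekels, Well-posedness and regularity for a generalized fractional Cahn–Hilliard system. arXiv:1804.11290 (2018).

[9] P. Colli, G. Gilardi, J. Sprekels, Deep quench approximation and optimal control of general Cahn–Hilliard systems with fractional operators and double obstacle potentials. arXiv:1812.01675 (2018).

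[10] M. Cowling, I. Doust, A. McIntosh, A. Yagi, Banach space operators with a bounded $H^\infty$ functional calculus. J. Austral. Math. Soc. Ser. A **60** (1996), 51–89.

[11] D. Danielli, A. Haj Ali, A. Petrosyan, The obstacle problem for a higher order fractional Laplacian. arXiv:2305.07201 (2023).

[12] C. Fefferman, E.M. Stein, $H^p$ spaces of several variables. Acta Math. **129** (1972), 137–193.

[13] J. Frehse, Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. Abh. Math. Sem. Univ. Hamburg **36** (1971), 140–149.

[14] N.S. Landkof, "Foundations of Modern Potential Theory". Springer, Berlin, 1972.

[15] D. Li, Y. Sire, Remarks on the Bernstein inequality for higher order operators and related results. arXiv:2109.07952 (2021).

[16] R. Seeley, Interpolation in $L^p$ with boundary conditions. Studia Math. **44** (1972), 47–60.

[17] J. Serra, Regularity for fully nonlinear nonlocal parabolic equations with rough kernels. Calc. Var. Partial Differential Equations **54** (2015), 615–629.

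[18] L. Simon, Schauder estimates by scaling. Calc. Var. Partial Differential Equations **5** (1997), 391–407.

[19] E.M. Stein, "Topics in Harmonic Analysis Related to the Littlewood–Paley Theory". Princeton University Press, Princeton, 1970.
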